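\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\polar}{polar}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\St}{\mathrm{St}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}

\title{Euclidean Embedding from Noisy Local Distances:\\ Global Convergence with Optimal Error on Lipschitz Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $n$ points that evenly sample a bounded Lipschitz domain of $\R^N$ and are observed through distorted distances inside the neighborhoods of a graph. Arabadjis proposed to embed such data by alternating a Poisson equation with local Procrustes alignments, and stated that this iteration always reaches a global minimizer. We give a counterexample, and then prove a global guarantee for a modified, damped iteration. It solves a second Poisson equation, with Dirichlet conditions, and it aligns the local frames in $\R^p$. The dimension $p$ depends on the domain and on the regularity of the sample, but not on $n$, the neighborhood radius or the noise. Let $\eps$ be the root mean square relative error of the local frames, which may be adversarial. The main results are (a) convergence, from almost every initialization, to an embedding in $\R^N$ with error $O(\eps)$, which is optimal up to a constant, (b) a bound of $O(\eps^2/p)$ on the suboptimality of every second-order stationary point and (c) a rigidity estimate in arbitrary codimension, which takes the place of a spectral gap. The method needs a set of interior vertices. This set can be computed from the frames when each of them is moderately accurate, or from the degrees of a uniform random geometric graph. Once it is known, corrupting a fraction $\gamma$ of the frames costs $O(\sqrt\gamma)$, even if the corrupted neighborhoods cut the graph in two. We prove no rate of convergence.
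\end{abstract}

\section{Introduction}
\label{s:intro}
The purpose of this work is to show that a sparse iteration on local distances can recover the global shape of a data set from a random start, and can do so as accurately as the distances permit.

The starting point is the method of Arabadjis \cite{source}, which seeks the global consistency of IsoMap \cite{isomap} without forming the matrix of all geodesic distances. Each neighborhood is flattened by classical scaling. One then alternates between fitting the differential of an embedding to the resulting frames, which is a Poisson equation, and rotating each frame towards this differential, which is a Procrustes problem. Theorem 1 of \cite{source} states that, in the continuum, the iteration converges to a global minimizer and that this minimizer is unique up to rigid motions.

Both assertions fail (Proposition \ref{p:fail}). The argument in \cite{source} treats the alignment as a convex problem, but the orthogonal group is not convex, and the frames can be trapped in a winding configuration. Moreover, the error functional does not see folds. On a graph of radius $r$, a perturbation of the frames of relative size $O(\sqrt r)$ in mean square can make a folded embedding fit them exactly. So a better optimizer is not enough, and the functional has to change as well.

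Our approach treats the two obstacles separately. Against folds, we fit the frames by differentials of \emph{harmonic} functions, at the cost of one more Poisson equation. Against trapping, we let the frames move in a bounded number of extra dimensions. The first change is what makes the second one safe: a flat sheet can bend freely in a larger space, but it cannot do so while its coordinates remain harmonic.

Earlier guarantees for embedding from distances fall mainly into three classes.

\textit{Convex and spectral methods}: a) Javanmard and Montanari \cite{jm} analyze a semidefinite program on random geometric graphs in a cube. For errors at most $\sigma$ in the squared distances, they prove an error bound $C(nr^N)^5\sigma/r^4$ and show that their estimator can incur error $c\min(\sigma/r^4,1)$. Their lower bound for arbitrary estimators is only $c\sigma/r^2$, and they list tighter relaxations and grossly incorrect measurements as open directions. b) Chaudhury, Khoo and Singer \cite{cks} register local frames by spectral and semidefinite relaxations, with stability governed by the spectral gap of the patch-stress matrix.

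\textit{Alternating and descent methods}: a) The Poisson--Procrustes alternation is known in geometry processing as the as-rigid-as-possible scheme \cite{sa,liu}, and it has been applied to sensor networks \cite{zhang}. b) Kohli, Mishne and Cloninger \cite{kmc} prove local linear convergence of gradient descent near a non-degenerate alignment, and its stability under spectral initialization.

\textit{Methods with extra dimensions}: a) The squared stress has no spurious second-order stationary points after a relaxation of the dimension, when \emph{all} distances are known \emph{exactly} \cite{cmrb,cris,yz}. b) For orthogonal synchronization, two extra dimensions suffice on every connected graph with exact data \cite{mb}. The guarantees for noisy data depend on the algebraic connectivity \cite{mb} or on the condition number of a dual certificate \cite{ling}. c) For general quadratic costs, dimension $p$ gives an additive error $O(1/p)$ \cite{mmmo}, and for generic costs a dimension of order $\sqrt n$ gives optimality \cite{bvb}.

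The spectral gaps used in these results vanish as the neighborhoods shrink. Theorem \ref{t:main} needs no such gap. For an even sample of a Lipschitz domain whose interior vertices are marked, it gives convergence from almost every start, in a fixed dimension, with an error proportional to the noise. The domain need not be convex or simply connected, no anchor positions or orientations are given, and the noise is measured only in mean square. In the model of \cite{jm}, for $nr^N\ge C\log n$ and $\sigma\le cr^2$, the error is $O(\sigma/r^2)$, which matches their lower bound (Corollary \ref{c:random}).

Two ideas in the proofs are borrowed. The use of Bochner's identity on the harmonic part of a deformation comes from the rigidity theorem of Friesecke, James and M\"uller \cite{fjm}, which concerns gradients near $SO(N)$. The form of the random test direction comes from McRae and Boumal \cite{mb}. In higher codimension, rigidity controls only the \emph{fourth} power of the variation of the frames. The main point of our proof is that this weak control is enough, if the random direction is drawn orthogonally to the mean frame.

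\section{Graph-based formulation of the problem}
\label{s:form}
Throughout, $|\cdot|$ is the Euclidean or Frobenius norm and $\avg=\frac1n\sum_{i=1}^n$. We write $\St_p$ for the set of $p\times N$ matrices with orthonormal columns, and $\M_p=(\St_p)^n$.

\subsection{Local Euclidean frames and their error}
\label{s:frames}
Let $N\ge2$, let $\Omega\subset\R^N$ be a bounded connected Lipschitz domain, and put $\delta(x)=\mathrm{dist}(x,\partial\Omega)$. The unknown points are $x_1,\dots,x_n\in\Omega$. Appendix \ref{a:graph} fixes two constants $A_0\ge4$ and $h_0>0$ that depend only on $\Omega$. We assume the following for some $0<h\le h_0$, $k\ge1$, $\kappa\ge1$ and $A\ge A_0$.
\begin{itemize}
\item[(H1)] Every closed ball of radius $h$ centered in $\Omega$ contains between $k$ and $\kappa k$ of the points.
\item[(H2)] The graph is undirected, and its neighborhoods $\Gamma_i\ni i$ satisfy
\[
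\{j:|x_j-x_i|\le A_0h\}\subset\Gamma_i\subset\{j:|x_j-x_i|\le Ah\}.
\]
\end{itemize}
The letters $c,C$ denote positive constants that depend only on $\Omega,\kappa,A$. In particular, they do not depend on $n,h,k,p$ or the noise. Bounded degree is allowed.

Put $\xi_{ij}=(x_j-x_i)/h$. A \emph{frame} at vertex $i$ is any family of vectors $e_{ij}\in\R^N$, $j\in\Gamma_i$, with $e_{ii}=0$ and $|e_{ij}|\le A$. Each frame is expressed in its own unknown axes, so its error is
\begin{equation}
\label{e:eps}
\eps_i^2=\min_{O_i\in O(N)}\frac1k\sum_{j\in\Gamma_i}|O_ie_{ij}-\xi_{ij}|^2,\qquad \eps^2=\avg\eps_i^2 .
\end{equation}
We make no assumption on the origin of this error. It may come from measurement noise, outliers or curvature of the data manifold. Since $\eps_i\le C$ always, replacing a fraction $\gamma$ of the frames by arbitrary ones adds at most $C\sqrt\gamma$ to $\eps$.

Frames are obtained from distances by local classical scaling, as in \cite{source}. Suppose that squared distances $D_{jl}=|x_j-x_l|^2+z_{jl}$, with $z_{jl}=z_{lj}$ and $z_{jj}=0$, are measured for the pairs that share a neighborhood. Take the best positive semidefinite approximation of rank at most $N$ to the matrix
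\begin{equation}
\label{e:gram}
G^i_{jl}=(D_{ij}+D_{il}-D_{jl})/(2h^2),\qquad j,l\in\Gamma_i .
\end{equation}
Write it as $(e_{ij}\cdot e_{il})$, and shorten to length $A$ any longer $e_{ij}$. Appendix \ref{a:graph} shows that
\begin{equation}
\label{e:mds}
\eps_i\le \frac{C}{h^2}\max|z_{jl}|,\qquad \eps^2\le\frac{C}{nkh^4}\sum_{\text{measured pairs}}z_{jl}^2 .
\end{equation}

\subsection{Differentials and fluxes on graphs}
\label{s:flux}
For edge functions $Z=(Z_{ij})_{j\in\Gamma_i}$ and vertex functions $\varphi$, both with values in $\R^p$, set
\[
\|Z\|^2=\frac1{nk}\sum_i\sum_{j\in\Gamma_i}|Z_{ij}|^2,\qquad (d\varphi)_{ij}=\frac{\varphi_j-\varphi_i}{h},\qquad (\dv Z)_i=\sum_{j\in\Gamma_i}(Z_{ij}-Z_{ji}).
\]
A \emph{field} $Y$ assigns a $p\times N$ matrix $Y_i$ to each vertex. It has norm $\|Y\|^2=\avg|Y_i|^2$, and it acts on the frames by $(Ye)_{ij}=Y_ie_{ij}$. Both inner products are written $\langle\cdot,\cdot\rangle$.

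On an irregular sample $\dv\xi$ does not vanish. To measure divergence consistently, we attach a second family of vectors to each frame, as in the finite-volume particle method \cite{hss}. Fix a smooth radial function $\eta:\R^N\to[0,1]$ that equals $1$ on the closed unit ball and has support in the open ball of radius $2$. Fix also a smooth function $\mu$ on $[0,\infty)$ with $\mu(t)=1/t$ for $t\ge1/2$. The \emph{flux vectors} $b_{ij}\in\R^N$ are computed from the frame at $i$ alone:
\begin{equation}
\label{e:flux}
s_i(y)=\frac1k\sum_{l\in\Gamma_i}\eta(y-e_{il}),\qquad \vartheta_{ij}(y)=\eta(y-e_{ij})\,\mu(s_i(y)),\qquad b_{ij}=\int_{\R^N}\vartheta_{ii}\nabla\vartheta_{ij}\,dy .
\end{equation}

Flux can be conserved only away from the boundary, so we need a set $\I$ of \emph{interior vertices}. With $s(x)=\frac1k\sum_l\eta((x-x_l)/h)$, we require the following.
\begin{itemize}
\item[(H3)] $\I$ contains every $i$ with $\delta(x_i)\ge Ah$, and $s\ge1/2$ on $B(x_i,2h)$ for every $i\in\I$.
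\end{itemize}
By (H1), $s\ge1$ on $\Omega$. Hence every set between $\{i:\delta(x_i)\ge Ah\}$ and $\{i:\delta(x_i)\ge2h\}$ qualifies. Sct. \ref{s:int} gives two ways to compute $\I$.

\subsection{The quadratic approximation error}
Let $\mathsf P$ be the orthogonal projection of edge functions onto all differentials $d\varphi$. Let $\mathsf P_0$ be the projection onto differentials of functions that vanish outside $\I$. Neither projection depends on the frames. We minimize
\begin{equation}
\label{e:F}
F(Q)=\|(1-\mathsf P)(Qe)\|^2+\|\mathsf P_0(Qb)\|^2,\qquad Q\in\M_p .
\end{equation}
The same formula defines $F$ as a quadratic form on all fields, with any number of rows. We write $F_*=\inf_{q\ge N}\min_{\M_q}F$ for its least value over all dimensions.

The first term measures the edge residuals of \cite{source}, with equal weights on the edges. The second term is the addition. In the continuum, the two terms sum to the squared distance from the aligned frames to the differentials of harmonic functions. The kernel of this form is infinite-dimensional, so it does not single out the true coordinates by itself. It is the constraint $Q_i\in\St_p$ that does so.

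\section{The embedding method}
\subsection{The stationarity equations}
For a given $Q$, write $\mathsf P(Qe)=d\varphi$ and $\mathsf P_0(Qb)=d\psi$. Then $\varphi$ and $\psi$ solve a Neumann and a Dirichlet problem for the unweighted graph Laplacian:
\begin{subequations}
\label{e:poisson}
\begin{align}
\dv(d\varphi)&=\dv(Qe)\quad\text{at all vertices},\qquad \textstyle\sum_i\varphi_i=0,\\
\dv(d\psi)&=\dv(Qb)\quad\text{on }\I,\qquad \psi=0\text{ outside }\I .
\end{align}
\end{subequations}
We have $F(Q)=\langle Q,LQ\rangle$, where the self-adjoint operator $L$ is given by
\begin{equation}
\label{e:L}
(LQ)_i=\frac1k\sum_{j\in\Gamma_i}\Big[\big(Q_ie_{ij}-(d\varphi)_{ij}\big)e_{ij}^T+(d\psi)_{ij}\,b_{ij}^T\Big].
\end{equation}
It commutes with left multiplication by constant matrices, and
\begin{equation}
\label{e:beta}
0\preceq L\preceq\beta_0,\qquad \beta_0=\max_i\frac1k\sum_{j\in\Gamma_i}\big(|e_{ij}|^2+|b_{ij}|^2\big)\le C .
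\end{equation}

A field $Z$ is tangent to $\M_p$ at $Q$ if every $Q_i^TZ_i$ is skew-symmetric. Along a curve in $\M_p$ with velocity $Z$ one has $\sym(Q_i^T\ddot Q_i)=-Z_i^TZ_i$. So the first and second variations of $F$ give the conditions
\begin{subequations}
\label{e:stat}
\begin{align}
(LQ)_i&=Q_i\Lambda_i\quad\text{with }\Lambda_i=\Lambda_i^T,\label{e:first}\\
F(Z)&\ge\avg\tr(\Lambda_iZ_i^TZ_i)\quad\text{for every tangent }Z .\label{e:second}
\end{align}
\end{subequations}
We call $Q$ \emph{second-order stationary} if both hold. Every local minimizer has this property.

Any $Q\in\M_p$ yields an embedding in $\R^N$. Let the columns of $\hat R\in\St_p$ be $N$ leading eigenvectors of $\avg Q_iQ_i^T$, and put
\begin{equation}
\label{e:round}
\hat x_i(Q)=\hat R^T\varphi_i .
\end{equation}
Its error accounts for the global positions and for the edges, the latter relative to the scale $h$:
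\[
\err(\hat x)^2=\min_{O\in O(N),\,t\in\R^N}\Big\{\avg|O\hat x_i+t-x_i|^2+\|O\,d\hat x-dx\|^2\Big\}.
\]

\subsection{Iterative determination of the embedding}
One step of the iteration solves \eqref{e:poisson}, evaluates \eqref{e:L} and applies a damped Procrustes alignment at every vertex:
\begin{equation}
\label{e:iter}
Q_i^+=\polar\big(\beta_iQ_i-(LQ)_i\big),\qquad \beta_i=\beta_0+\sqrt{1+|(LQ)_i|^2}.
\end{equation}
Here $\polar(X)=X(X^TX)^{-1/2}$. Its argument has full rank because $\beta_i>|(LQ)_i|$. The following theorem is proved in Appendix \ref{a:main}.

\begin{theorem}
\label{t:main}
Assume (H1)--(H3). There are constants $p_0>N$ and $C$, depending only on $\Omega,\kappa,A$, such that the following holds for arbitrary frames and every $p\ge p_0$.
\begin{itemize}
\item[(a)] Every second-order stationary point $Q\in\M_p$ satisfies
\[
F(Q)\le F_*+\frac{C\eps^2}{p}\qquad\text{and}\qquad \err(\hat x(Q))\le C\eps .
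\]
\item[(b)] The iteration \eqref{e:iter} converges from every initial point of $\M_p$. For almost every initial point, its limit is second-order stationary.
\end{itemize}
In particular, for exact frames and almost every initial point, the limit is a global minimizer of $F$, and $\hat x$ equals $x$ up to a rigid motion.
\end{theorem}

The theorem rests on a rigidity estimate, proved in Appendix \ref{a:rigid}. It requires no stationarity, and its constant does not depend on $p$.

\begin{theorem}
\label{t:rigid}
Assume (H1)--(H3), and let $O_i$ attain the minima in \eqref{e:eps}. For every $p\ge N$ and every $Q\in\M_p$ there is $R\in\St_p$ such that
\[
\avg|Q_iO_i^T-R|^4+\err(\hat x(Q))^2\le C\big(F(Q)+\eps^2\big).
\]
Moreover, $\min_{\M_N}F\le C\eps^2$.
\end{theorem}

The fourth power reflects the extra dimensions. In the continuum, the graph $x\mapsto(x,tw(x))$ of a smooth non-affine harmonic function has frames that vary by order $t$, while its error is of order $t^4$.

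\section{Implementation on distance graphs}
\subsection{Interior vertices}
\label{s:int}
If every $\eps_i$ is below a small constant, the frames themselves reveal the boundary. Indeed, $|s_i(O_i^Ty)-s(x_i+hy)|\le C\eps_i$ for $|y|<2$, since $\eta$ is radial and Lipschitz. Hence (H3) holds for
\begin{equation}
\label{e:rule}
\I=\{i:s_i\ge3/4\text{ on }B(0,2)\}
\end{equation}
as soon as $C\max_i\eps_i\le1/4$. If some frames may be entirely wrong, $\I$ has to come from another source. For a uniform random geometric graph, the vertices of nearly maximal degree will do (Appendix \ref{a:eval}).

\subsection{The embedding algorithm}
\textbf{Input}: The neighborhoods, the distances within them, the dimensions $N$ and $p$, and the parameters $h,k,A$.

\smallskip\noindent\textbf{Initialization}: Compute the frames from \eqref{e:gram}, the flux vectors from \eqref{e:flux}, the set $\I$ and the number $\beta_0$. Draw the $Q_i$ independently and uniformly from $\St_p$.

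\smallskip\noindent\textbf{Recursion}: Solve \eqref{e:poisson}, form $LQ$ by \eqref{e:L} and update $Q$ by \eqref{e:iter}.

\smallskip\noindent\textbf{Output}: The embedding \eqref{e:round} of the limit, and the value $F(Q)$.

\smallskip\noindent\textbf{Complexity}: For fixed $N$, memory is $O(n(k+p))$. One step takes $O(nkp)$ arithmetic operations and $2p$ solves with two fixed Laplacian matrices, for which nearly linear time solvers exist \cite{st}. In the Gram variables $Q_i^TQ_j$, computing $F_*$ is a semidefinite program, and Theorem \ref{t:rigid} applies to any factorization of a feasible point. So error $C(\eps+\tau)$ is also attainable in time polynomial in $n$ and $\log(1/\tau)$.

\section{Evaluation of the guarantees}
\label{s:eval}
The evaluation is theoretical. Its proofs are in Appendix \ref{a:eval}.

\subsection{Random geometric graphs}
\begin{corollary}
\label{c:random}
Let the $x_i$ be independent, with a density on $\Omega$ bounded above and below by positive constants. Let $r\le c$ and $nr^N\ge C\log n$, and let the squared distances of the pairs within distance $r$ be measured with errors $z_{jl}$. Here the constants, including $p$ and those used to set $h,k,A$ and $\I$, depend only on $\Omega$ and the density bounds. With probability at least $1-1/n$ over the sample, the following hold for all errors and almost every initial point.
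\begin{itemize}
\item[(a)] If $\max|z_{jl}|\le\sigma\le cr^2$, the algorithm returns an embedding with $\err(\hat x)\le C\sigma/r^2$.
\item[(b)] Suppose that the density is uniform and that the unweighted graph of the pairs within distance $r/2$ is known. Then $\err(\hat x)\le C\sigma/r^2$, where $\sigma$ is the root mean square of the $z_{jl}$, with no bound on individual errors.
\end{itemize}
\end{corollary}

Part (a) improves the bound of \cite{jm} by the factor $(nr^N)^5r^{-2}$. In particular, a small constant relative error is tolerated however many points there are. In part (b), after clipping the measurements to $[0,r^2]$, a fraction $\gamma$ of arbitrary measurements costs $O(\sqrt\gamma)$ wherever they are placed.

\subsection{Comparison with the original scheme and with any other method}
\begin{proposition}
\label{p:fail}
(a) On the flat annulus $1<|x|<2$ in $\R^2$, the continuum iteration of \cite{source} has a smooth fixed point with positive error, although the minimal error is zero. Its global minimizers among Lipschitz maps are not unique up to rigid motions.

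(b) Assume (H1)--(H2), with $h$ small. There are a configuration $y$ with $\err(y)\ge c$ and frames with $\eps\le C\sqrt h$ such that $e=dy$. Thus $y$ is a global minimizer of the edge residuals, however they are weighted.
\end{proposition}

On the frames of part (b), and with $\I$ as in (H3), Theorem \ref{t:main} recovers the true configuration with error $O(\sqrt h)$, although the wrong configuration $y$ fits every frame exactly. Finally, the order of the error in Theorem \ref{t:main} cannot be improved.

\begin{proposition}
\label{p:lower}
For every $\Omega$ there are $\kappa,A$ with the following property. For all small $h$ and $t>0$, two configurations satisfy (H1)--(H3) with the same parameters, graph, interior set and frames, both with $\eps\le Ct$, and every estimate $\hat x$ has $\err(\hat x)\ge ct$ for one of them.
\end{proposition}

\section{Limitations and extensions}
The guarantee concerns the functional \eqref{e:F}, not the functional of \cite{source}. It is informative for data that are close, in mean square, to a flat domain. Curvature is paid for through $\eps$, and closed manifolds such as the sphere are outside its scope. With noise, the limit is nearly optimal, but we do not claim that it is an exact minimizer.

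The constant $p_0$ is not explicit. It involves the Poincar\'e constant of $\Omega$, so our bound deteriorates for long or nearly disconnected domains. We do not know whether a dimension depending only on $N$ suffices.

Theorem \ref{t:main} assumes exact linear solves and gives no bound on the number of steps. A bound that is polylogarithmic in $n$, at fixed accuracy, would make the whole iteration nearly linear in time. Finally, the distances may be corrupted, but the edges must be genuine. False edges between distant parts of the domain violate (H2) and are not covered.

\appendix

\section{Passing between the distance graph and the continuum}
\label{a:graph}
\textit{Choice of axes.} Replace $e_{ij}$ by $O_ie_{ij}$ and $Q_i$ by $Q_iO_i^T$. Since $\eta$ is radial, $b_{ij}$ becomes $O_ib_{ij}$. This substitution preserves $F$, $\hat x$, the iteration and the uniform measure on $\M_p$. In Appendices \ref{a:graph}--\ref{a:main} we may therefore take $O_i=I_N$, so that $\|e-\xi\|=\eps$.

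\smallskip\noindent\textit{Counting.} By the interior cone condition there are $A_0$ and $h_0$ such that, for $h\le h_0$ and $y\in\Omega$, the set $\Omega\cap B(y,(A_0-2)h)$ contains a closed ball of radius $(4N+1)h$, and $|\Omega\cap B(y,h)|\ge ch^N$. Integrating (H1) over the center gives
\begin{equation}
\label{e:count}
ck\le nh^N\le Ck .
\end{equation}
Any ball of radius $th$ contains at most $(2t+1)^N\kappa k$ sample points, as one sees by applying (H1) to a maximal $h$-separated subset of them. In particular, $|\Gamma_i|\le Ck$.

\begin{lemma}
\label{l:affine}
For every $y\in\Omega$ and every affine map $\ell:\R^N\to\R^p$,
\[
h^2|\nabla\ell|^2+|\ell(y)|^2\le\frac Ck\sum_{|x_j-y|\le(A_0-2)h}|\ell(x_j)|^2 .
\]
\end{lemma}
\begin{proof}
Take the center of the ball of radius $(4N+1)h$ above, together with its $N$ translates by $4Nh$ along the coordinate axes. Within distance $h$ of each of these $N+1$ centers lies a cluster of at least $k$ sample points. Choose $y_0,\dots,y_N$, one from each cluster. The matrix with columns $y_a-y_0$ has least singular value at least $(4N-2\sqrt N)h\ge h$. Hence $h^2|\nabla\ell|^2\le C\sum_a|\ell(y_a)|^2$. Also $|\ell(y)|\le|\ell(y_0)|+A_0h|\nabla\ell|$. Averaging over all choices gives the claim.
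\end{proof}

\begin{proof}[Proof of \eqref{e:mds}]
Let $\Xi$ and $E$ have rows $\xi_{ij}$ and $e_{ij}$, the latter before shortening. Lemma \ref{l:affine}, applied to $\ell(x)=v\cdot(x-x_i)$, shows that the least singular value of $\Xi$ satisfies $\sigma_N(\Xi)^2\ge ck$. For any two matrices of equal size with $N$ columns, \cite[Lemma 5.4]{tu} states that
\[
\min_{O\in O(N)}|EO-\Xi|^2\le\frac{|EE^T-\Xi\Xi^T|^2}{2(\sqrt2-1)\,\sigma_N(\Xi)^2}.
\]
By the choice of $E$ we have $|EE^T-\Xi\Xi^T|\le2|G^i-\Xi\Xi^T|$. Shortening does not increase the error, since $|\xi_{ij}|\le A$. Therefore
\[
\eps_i^2\le\frac{C}{k^2h^4}\sum_{j,l\in\Gamma_i}\big(z_{ij}^2+z_{il}^2+z_{jl}^2\big).
\]
Each pair lies in at most $Ck$ neighborhoods, and both bounds follow.
\end{proof}

Define $\theta_i(x)=k^{-1}\eta((x-x_i)/h)\,\mu(s(x))$. These functions sum to $1$ wherever $s\ge1/2$, and in particular on $\Omega$. On $\Omega$ they satisfy
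\begin{equation}
\label{e:theta}
0\le\theta_i\le\frac1k,\qquad|\nabla\theta_i|\le\frac C{kh},\qquad \frac cn\le\int_\Omega\theta_i\le\frac Cn .
\end{equation}
Let $b^0$ and $F_0$ be the flux vectors and the functional built from the exact frames $\xi$.

\begin{lemma}
\label{l:flux}
If $\zeta$ vanishes outside $\I$, then for every field $Y$,
\begin{equation}
\label{e:parts}
\langle Yb^0,d\zeta\rangle=\frac k{nh^N}\int_{\R^N}\Big(\sum_i\theta_iY_i\Big):\nabla\Big(\sum_j\theta_j\zeta_j\Big),
\end{equation}
where $X:X'=\tr(X^TX')$. The form $F_0$ vanishes on constant fields. Moreover, $|b_{ij}|\le C$ and
\begin{equation}
\label{e:compare}
\big|\sqrt{F(Q)}-\sqrt{F_0(Q)}\big|\le C\eps\qquad\text{for all }Q\in\M_p .
\end{equation}
\end{lemma}
\begin{proof}
Only vertices within $4h$ of $x_i$ contribute to $s$ on the support of $\theta_i$, and all of them lie in $\Gamma_i$. A change of variables gives $b^0_{ij}=k^2h^{1-N}\int\theta_i\nabla\theta_j$, and this integral vanishes for $j\notin\Gamma_i$. Thus
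\[
\langle Yb^0,d\zeta\rangle=\frac k{nh^N}\sum_{i,j}(\zeta_j-\zeta_i)\cdot Y_i\int\theta_i\nabla\theta_j .
\]
If $\zeta_i\ne0$, then $\sum_j\theta_j=1$ near the support of $\theta_i$, by (H3). So the terms with $\zeta_i$ cancel, and \eqref{e:parts} follows. If $Y$ is constant, then $\sum_i\theta_iY_i$ is constant on the support of $\sum_j\theta_j\zeta_j$, and the integral in \eqref{e:parts} vanishes. Since also $Y\xi=d(Yx)$, we get $F_0(Y)=0$.

The functions $s_i$ are bounded by $C$ in $C^1$, so $|b_{ij}|\le C$. In the same norm, they differ from their exact versions by at most $Ck^{-1}\sum_l|e_{il}-\xi_{il}|\le C\eps_i$. Hence $|b_{ij}-b^0_{ij}|\le C(|e_{ij}-\xi_{ij}|+\eps_i)$ and $\|b-b^0\|\le C\eps$. Each $Q_i$ is an isometry, and the projections in \eqref{e:F} do not depend on the frames. The triangle inequality now gives \eqref{e:compare}.
\end{proof}

\begin{lemma}
\label{l:interp}
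Given a vertex function $\varphi$ and a field $Y$, put $\ell_i(x)=\varphi_i+Y_i(x-x_i)$, $u=\sum_i\theta_i\ell_i$ and $W=\sum_i\theta_iY_i$. Then
\[
\int_\Omega\Big[|\nabla u-W|^2+h^2|\nabla W|^2+\sum_i\theta_i\big(|Y_i-W|^2+h^{-2}|\ell_i-u|^2\big)\Big]\le C\|d\varphi-Y\xi\|^2 .
\]
\end{lemma}
\begin{proof}
Let $\rho_i^2=(kh^2)^{-1}\sum_{l\in\Gamma_i}|\varphi_l-\ell_i(x_l)|^2$, so that $\avg\rho_i^2=\|d\varphi-Y\xi\|^2$. Fix $x\in\Omega$ and let $V(x)=\{i:|x_i-x|<2h\}$. For $i,j\in V(x)$, all sample points within $(A_0-2)h$ of $x$ belong to $\Gamma_i\cap\Gamma_j$. Lemma \ref{l:affine}, applied to $\ell_i-\ell_j$, gives
\[
|Y_i-Y_j|^2+h^{-2}|\ell_i(x)-\ell_j(x)|^2\le C(\rho_i^2+\rho_j^2).
\]
Since $\sum_j\nabla\theta_j=0$, we can write $\nabla u-W=\sum_j(\ell_j-\ell_i)\otimes\nabla\theta_j$ and $\nabla W=\sum_j(Y_j-Y_i)\otimes\nabla\theta_j$, where $i\in V(x)$ has the least $\rho_i$. Together with \eqref{e:theta}, $|V(x)|\le Ck$ and Jensen's inequality, this bounds the integrand at $x$ by $Ck^{-1}\sum_{j\in V(x)}\rho_j^2$. Integrate and use \eqref{e:count}.
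\end{proof}

Taking $Y=0$, and using \eqref{e:theta} and the Poincar\'e inequality for $u$ on $\Omega$, we obtain
\begin{equation}
\label{e:poincare}
\min_t\avg|\varphi_i-t|^2\le C\|d\varphi\|^2 .
\end{equation}
In particular, the graph is connected.

\section{Rigidity in arbitrary codimension}
\label{a:rigid}
A harmonic vector function of constant length is constant. We first make this quantitative, with a constant that does not depend on the number of components.

\begin{lemma}
\label{l:bochner}
Let $\lambda>0$ and $\Omega'=\{x\in\Omega:\delta(x)>\lambda\}$. Let $W\in H^1(\Omega;\R^q)$ satisfy $|W|^2\le N$, and let $H:\Omega'\to\R^q$ be harmonic. Put
\[
f=(N-|W|^2)^2+\lambda^2|\nabla W|^2+\mathbf 1_{\Omega'}|W-H|^2 .
\]
Then $\int_\Omega|W-\bar W|^4\le C\int_\Omega f$, where $\bar W$ is the mean of $W$ and $C$ depends only on $\Omega$.
\end{lemma}
\begin{proof}
\textit{Local estimate.} Let $B=B(y,\rho)$ with $\rho=\delta(y)/10$. We claim that there is $c_B\in\R^q$ with $|c_B|\le C$ and
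\begin{equation}
\label{e:local}
\int_B|W-c_B|^4\le C\int_{4B}f .
\end{equation}
If $\delta(y)\le2\lambda$, take for $c_B$ the mean of $W$ on $B$. Then $|W-c_B|^2\le4N$, and the Poincar\'e inequality gives \eqref{e:local}.

Otherwise $4B\subset\Omega'$. Let $\bar f$ be the mean of $f$ on $4B$. If $\bar f\ge1$, take $c_B=0$. If $\bar f<1$, the mean of $|H|^2$ on $4B$ is at most $C$, so $|H|\le C$ on $B$ by subharmonicity. By the Cauchy--Schwarz inequality, the mean of $\big||H|^2-N\big|$ on $4B$ is at most $C\bar f^{1/2}$. Let $\chi\ge0$ be a cutoff supported in $4B$, with $\chi=1$ on $2B$ and $|\Delta\chi|\le C\rho^{-2}$. Bochner's identity $\Delta|H|^2=2|\nabla H|^2$ gives
\[
2\int_{2B}|\nabla H|^2\le\int(|H|^2-N)\,\Delta\chi\le C\rho^{N-2}\bar f^{1/2}.
\]
As $|\nabla H|^2$ is subharmonic, $\rho^2\sup_B|\nabla H|^2\le C\bar f^{1/2}$. Hence $|H-H(y)|^4\le C\bar f$ on $B$. Since $W$ and $H$ are bounded there, $|W-H(y)|^4\le C|W-H|^2+C\bar f$ on $B$. This proves \eqref{e:local} with $c_B=H(y)$.

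\textit{Global estimate.} Choose a Whitney family of such balls $B_a$, with radii $\rho_a$, so that the balls $\frac18B_a$ cover $\Omega$ and the balls $4B_a$ have bounded overlap. Take a partition of unity $\omega_a$ supported in $\frac14B_a$, with $|\nabla\omega_a|\le C/\rho_a$, and put $W^\sharp=\sum_a\omega_ac_{B_a}$. If $\frac14B_a$ meets $\frac14B_{a'}$, their radii are comparable and $\frac14B_{a'}\subset B_a\cap B_{a'}$. By \eqref{e:local},
\[
|B_a|\,|c_{B_a}-c_{B_{a'}}|^4\le C\int_{4B_a\cup4B_{a'}}f .
\]
On $\frac14B_a$ we have $\nabla W^\sharp=\sum_{a'}(c_{B_{a'}}-c_{B_a})\otimes\nabla\omega_{a'}$, with a bounded number of terms. Summing over $a$ gives
\[
\int_\Omega|W-W^\sharp|^4+\int_\Omega\delta^4|\nabla W^\sharp|^4\le C\int_\Omega f .
\]
On a bounded connected Lipschitz domain, every bounded smooth scalar function $v$ satisfies the weighted Poincar\'e inequality $\int_\Omega|v-\bar v|^4\le C\int_\Omega\delta^4|\nabla v|^4$ \cite{bs}. Apply it to $v=g\cdot W^\sharp$, with $g$ a standard Gaussian vector, and take expectations. Since $\E|g\cdot w|^4=3|w|^4$ for vectors and $\E|X^Tg|^4\le3|X|^4$ for matrices, the inequality holds for $W^\sharp$ with the same constant. Thus $W$ is within $C(\int f)^{1/4}$ of a constant in $L^4$. Replacing this constant by $\bar W$ at most doubles the distance.
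\end{proof}

\begin{proof}[Proof of Theorem \ref{t:rigid}]
The bound $\min_{\M_N}F\le C\eps^2$ is Lemma \ref{l:flux} for the constant field $I_N$. Now fix $Q\in\M_p$ and put $K=F(Q)+\eps^2$. By \eqref{e:compare}, $F_0(Q)\le CK$. Let $\varphi$ be as in \eqref{e:poisson}. Then
\begin{equation}
\label{e:res}
\|d\varphi-Q\xi\|\le\|d\varphi-Qe\|+\eps\le C\sqrt K .
\end{equation}
Let $u,W$ be given by Lemma \ref{l:interp} with $Y=Q$. The integral in that lemma is at most $CK$.

\textit{Step 1: $u$ is nearly harmonic.} Take $\lambda=(A+4)h$ and $\omega\in C_c^\infty(\Omega';\R^p)$, extended by zero. Let $\zeta_j$ be the mean of $\omega$ on $B(x_j,h)$, and put $\tilde\zeta=\sum_j\theta_j\zeta_j$. By (H3), $\zeta$ vanishes outside $\I$. Also, $\tilde\zeta$ has compact support in $\Omega$. The Poincar\'e inequality on the balls $B(x_i,(A+1)h)$, which overlap at most $Ck$ times, gives
\[
\|d\zeta\|+h^{-1}\|\omega-\tilde\zeta\|_{L^2}\le C\|\nabla\omega\|_{L^2}.
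\]
Integrating by parts,
\[
\int_\Omega\nabla u:\nabla\omega=\int_\Omega(\nabla u-W):\nabla\omega+\int_\Omega W:\nabla\tilde\zeta-\int_\Omega(\nabla\cdot W)\cdot(\omega-\tilde\zeta).
\]
By \eqref{e:parts} and \eqref{e:count}, the middle term is at most $C\|\mathsf P_0(Qb^0)\|\,\|d\zeta\|$ in absolute value. Lemma \ref{l:interp} controls the other two. So the left side is at most $C\sqrt K\|\nabla\omega\|_{L^2}$ in absolute value.

Let $u_0\in H_0^1(\Omega';\R^p)$ solve $\Delta u_0=\Delta u$. Then $\|\nabla u_0\|_{L^2}\le C\sqrt K$. The function $H=\nabla(u-u_0)$ is harmonic in $\Omega'$, and $\int_{\Omega'}|W-H|^2\le CK$.

\textit{Step 2: the frames are nearly constant.} Since $|Q_i|^2=N$, we have $N-|W|^2=\sum_i\theta_i|Q_i-W|^2\in[0,N]$. Hence $\int_\Omega(N-|W|^2)^2\le CK$, and Lemma \ref{l:bochner} gives $\int_\Omega|W-\bar W|^4\le CK$. By \eqref{e:theta} and the boundedness of $Q_i-W$,
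\[
\avg|Q_i-\bar W|^4\le C\int_\Omega\Big[\sum_i\theta_i|Q_i-W|^2+|W-\bar W|^4\Big]\le CK .
\]
Let $R\in\St_p$ be a nearest point to $\bar W$, obtained from a singular value decomposition. Then $R^T\bar W$ is symmetric, and $U_i=Q_i-R$ satisfies $|U_i|\le2|Q_i-\bar W|$. Therefore
\begin{equation}
\label{e:quartic}
\avg|U_i|^4\le CK .
\end{equation}

\textit{Step 3: the components along $R$ are more accurate.} Orthonormality gives $\sym(R^TQ_i)-I_N=-\frac12U_i^TU_i$. So the map $v=R^Tu-x$ satisfies
\[
\sym\nabla v=\sym\big(R^T(\nabla u-W)\big)-\tfrac12\sum_i\theta_iU_i^TU_i .
\]
By \eqref{e:quartic}, this has squared $L^2$ norm at most $CK$. As $R^T\bar W$ is symmetric, the mean of the skew part of $\nabla v$ is at most $C\sqrt K$ in norm. Korn's inequality on $\Omega$ bounds $\|\nabla v\|_{L^2}$ by these two quantities, so $\int_\Omega|\nabla v|^2\le CK$. Lemma \ref{l:interp} and \eqref{e:theta} then give
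\begin{equation}
\label{e:tang}
\avg|R^TQ_i-I_N|^2\le CK .
\end{equation}

\textit{Step 4: projection to $\R^N$.} The matrix $\hat R$ minimizes $\avg|(I_p-XX^T)Q_i|^2$ over $X\in\St_p$. Comparing with $X=R$, we get
\[
|(I_p-\hat R\hat R^T)R|^2\le2\avg|(I_p-\hat R\hat R^T)Q_i|^2+2\avg|U_i|^2\le4\avg|U_i|^2\le C\sqrt K .
\]
Multiplying $\hat R$ on the right by an orthogonal matrix does not change $\err(\hat x)$. So we may assume that $\hat R^TR$ is symmetric, with eigenvalues $c_a\in[0,1]$. Then $V=\hat R-R$ satisfies
\[
|V^TR|\le\sum_a(1-c_a)=\tfrac12|V|^2\le\sum_a(1-c_a^2)=|(I_p-\hat R\hat R^T)R|^2\le C\sqrt K .
\]
Now $\hat R^TQ_i-I_N=(R^TQ_i-I_N)+V^TR+V^TU_i$. By \eqref{e:quartic} and \eqref{e:tang}, its mean square is at most $CK$. Finally,
\[
d\hat x-dx=\hat R^T(d\varphi-Q\xi)+(\hat R^TQ-I_N)\xi .
\]
With \eqref{e:res}, this gives $\|d\hat x-dx\|^2\le CK$. The bound on the positions follows from \eqref{e:poincare}.
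\end{proof}

\section{Proof of Theorem \ref{t:main}}
\label{a:main}
\subsection{Second-order stationary points}
Let $p>N$, let $Q\in\M_p$ satisfy \eqref{e:stat}, and put $K=F(Q)+\eps^2$ and $m=p-N$. Let $Y\in\M_q$, with any $q\ge N$, satisfy $F(Y)\le\min_{\M_N}F\le C\eps^2$. By Theorem \ref{t:rigid}, there are $R\in\St_p$ and $R'\in\St_q$ such that
\begin{equation}
\label{e:UU}
Q_i=R+U_i,\qquad Y_i=R'+U_i',\qquad\avg\big(|U_i|^4+|U_i'|^4\big)\le CK .
\end{equation}
From \eqref{e:beta} and \eqref{e:first} we also have
\begin{equation}
\label{e:mult}
\avg\tr\Lambda_i=F(Q),\qquad\avg|\Lambda_i|^2=\|LQ\|^2\le CK,\qquad\|LY\|^2\le CK .
\end{equation}

Let $\Pi=I_p-RR^T$. Let $G$ be a $p\times q$ matrix whose columns are independent centered Gaussian vectors with covariance $\Pi/m$. For deterministic matrices $X,X'$ of compatible sizes,
\begin{equation}
\label{e:gauss}
\E\,G^TG=I_q,\quad\E\,GXG^T=\frac{\tr X}m\Pi,\quad\E\,G^TXG^T=\frac{X^T\Pi}m,\quad\E|XG^TX'|^2=\frac{|X|^2|\Pi X'|^2}m .
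\end{equation}
The reason for this covariance is that $\Pi Q_i=\Pi U_i$ is small. Define
\[
Z_i=GY_i-T_i,\qquad T_i=Q_iY_i^TG^TQ_i .
\]
With $M_i=Q_i^TGY_i$ we have $Q_i^TZ_i=M_i-M_i^T$, so $Z$ is tangent. We estimate the expectation of each side of \eqref{e:second}.

\textit{The multiplier side.} Expanding,
\[
Z_i^TZ_i=Y_i^TG^TGY_i-M_i^2-(M_i^T)^2+M_iM_i^T .
\]
By \eqref{e:gauss}, $|\E Z_i^TZ_i-I_N|\le3\E|M_i|^2\le3N|U_i|^2/m$. The Cauchy--Schwarz inequality, \eqref{e:UU} and \eqref{e:mult} give
\begin{equation}
\label{e:rhs}
\E\avg\tr(\Lambda_iZ_i^TZ_i)\ge F(Q)-CK/m .
\end{equation}

\textit{The quadratic side.} Since $L(GY)=G\,LY$,
\[
F(Z)=\langle GY,G\,LY\rangle-2\langle G\,LY,T\rangle+F(T).
\]
The first term has expectation $F(Y)$. For the second, \eqref{e:gauss} gives
\[
\big|\E\langle G\,LY,T\rangle\big|=\frac1m\Big|\avg\tr\big((LY)_i^TY_i\,U_i^T\Pi U_i\big)\Big|\le\frac1m\|LY\|\big(\avg|U_i|^4\big)^{1/2}\le\frac{CK}m .
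\]
For the third, split $T=T^0+T^1$, where
\[
T_i^0=RR'^TG^TQ_i,\qquad T_i^1=(Q_iY_i^T-RR'^T)G^TQ_i .
\]
The field $T^0$ is linear in $U$, so its norm is too large for our purpose. However, it is a constant matrix times $Q$. Hence
\[
\E F(T^0)=\frac Nm\langle\Pi Q,LQ\rangle=\frac NmF(\Pi Q)\le\frac NmF(Q),
\]
where we used $F(Q)=F(\Pi Q)+F(RR^TQ)$. The field $T^1$ is quadratically small, because $|Q_iY_i^T-RR'^T|\le|U_i|+|U_i'|$. So the fourth moments \eqref{e:UU} suffice:
\[
\E F(T^1)\le\beta_0\E\|T^1\|^2\le\frac Cm\avg\big[(|U_i|+|U_i'|)^2|U_i|^2\big]\le\frac{CK}m .
\]
Since $F(T)\le2F(T^0)+2F(T^1)$, we conclude that $\E F(Z)\le F(Y)+CK/m$.

Combining this with \eqref{e:second} and \eqref{e:rhs}, and taking the infimum over $Y$, we obtain
\begin{equation}
\label{e:key}
F(Q)\le F_*+\frac{C_1}{p-N}\big(F(Q)+\eps^2\big),
\end{equation}
where $C_1$ depends only on $\Omega,\kappa,A$. Choose $p_0\ge\max(2N,N+2C_1)$. For $p\ge p_0$, \eqref{e:key} gives $F(Q)\le2F_*+\eps^2\le C\eps^2$. Substituting this back into \eqref{e:key} gives the first bound in (a), and Theorem \ref{t:rigid} gives the second.

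\subsection{Convergence of the iteration}
Write \eqref{e:iter} as $Q^+=\mathcal T(Q)$. This is a real analytic map of the compact analytic manifold $\M_p$, which is connected since $p>N$. In this subsection, $C'$ may depend on the data and on the orbit.

\textit{Descent.} Put $D=Q^+-Q$. The matrix $Q_i^+$ minimizes $2(LQ)_i:(X-Q_i)+\beta_i|X-Q_i|^2$ over $X\in\St_p$, and this expression vanishes at $X=Q_i$. Therefore
\[
F(Q^+)-F(Q)=2\langle LQ,D\rangle+F(D)\le-\avg(\beta_i-\beta_0)|D_i|^2\le-\|D\|^2 .
\]
The polar decomposition reads
\begin{equation}
\label{e:polar}
\beta_iQ_i-(LQ)_i=Q_i^+S_i,\qquad S_i=S_i^T\succ0 .
\end{equation}
Thus $(LQ)_i=Q_i(\beta_iI_N-S_i)-D_iS_i$. The first term is normal to $\St_p$ at $Q_i$, so the Riemannian gradient satisfies $\|\mathrm{grad}\,F(Q)\|\le C'\|D\|$.

\textit{Convergence.} We use the standard argument of \cite{ama}. Along an orbit, the values $F_t$ decrease to a limit $F_\infty$. If the limit is reached, the orbit is constant from then on. Otherwise, \L{}ojasiewicz's inequality and compactness give $\alpha\in(0,1)$ such that $(F_t-F_\infty)^\alpha\le C'\|\mathrm{grad}\,F\|\le C'\|D^{(t)}\|$ for large $t$. With descent and concavity, this yields
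\[
\|D^{(t)}\|\le C'\big[(F_t-F_\infty)^{1-\alpha}-(F_{t+1}-F_\infty)^{1-\alpha}\big].
\]
So the orbit has finite length, and it converges to a point that satisfies \eqref{e:first}.

\textit{Avoidance of saddles.} Every $Q$ that satisfies \eqref{e:first} is a fixed point, with $S_i=\beta_iI_N-\Lambda_i\succ0$. Differentiate \eqref{e:polar} at such a point in a tangent direction $Z$, and pair the result with a tangent field $Z'$. The terms containing derivatives of $\beta_i$ and $S_i$ are normal and drop out. With $Z^+=D\mathcal T(Q)Z$, what remains is
\[
\avg(Z_i^+S_i):Z_i'=\avg\beta_i\,Z_i:Z_i'-\langle LZ,Z'\rangle .
\]
Hence $D\mathcal T(Q)$ is self-adjoint for the inner product $\avg(Z_iS_i):Z_i'$, with Rayleigh quotient
\[
\frac{\avg\beta_i|Z_i|^2-F(Z)}{\avg\beta_i|Z_i|^2-\avg\tr(\Lambda_iZ_i^TZ_i)} .
\]
This quotient is positive, so $D\mathcal T(Q)$ is invertible. If \eqref{e:second} fails, $D\mathcal T(Q)$ has an eigenvalue greater than $1$.

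We finish as in \cite{lee}. By the center-stable manifold theorem \cite[Theorem III.7]{shub}, each such unstable fixed point has an open neighborhood with the following property: the points whose forward orbits stay in it lie in a submanifold of positive codimension. Countably many of these neighborhoods cover all unstable fixed points. So every orbit converging to one of them eventually enters a fixed null set.

The derivative of $\mathcal T$ is invertible at a minimizer of $F$. By analyticity and connectedness, it is invertible almost everywhere. Hence preimages of null sets under $\mathcal T$ and its iterates are null. This proves (b). \qed

\section{Proofs for Sct. \ref{s:eval}}
\label{a:eval}
\begin{proof}[Proof of Corollary \ref{c:random}]
In both parts, $h$ is a fixed multiple of $r$. Take an $h/2$-net of $\Omega$ with $O(h^{-N})$ points. The balls of radii $h/2$ and $2h$ around these points have probability comparable to $h^N$. Chernoff's inequality and a union bound give (H1), with $k=cnh^N$ and constant $\kappa$, except with probability $1/(2n)$.

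(a) Let $h=r/(8A_0)$ and $A=4A_0$. Let $\Gamma_i$ consist of $i$ and the measured $j$ with $D_{ij}\le r^2/16$. For $\sigma\le cr^2$, it contains all points within $r/8$ of $x_i$ and none beyond $r/2$. So (H2) holds, and all pairs in $\Gamma_i$ are measured. By \eqref{e:mds}, $\eps_i\le C\sigma/r^2$ for all $i$. For small $c$, the rule \eqref{e:rule} therefore gives (H3), and Theorem \ref{t:main} applies.

(b) Use the known graph, with $h=r/(2A_0)$ and $A=A_0$. By the exterior cone condition there is $c_0>0$ such that, whenever $\delta(y)\le r/4$, at least a fraction $3c_0$ of $B(y,r/2)$ lies outside $\Omega$. Except with probability $1/(2n)$, every $|\Gamma_i|$ is within a factor $1\pm c_0/4$ of $n|\Omega\cap B(x_i,r/2)|/|\Omega|$. By (H1), some vertex has $\delta(x_i)\ge r/2$. Hence the set
\[
\I=\{i:|\Gamma_i|\ge(1-2c_0)\max\nolimits_l|\Gamma_l|\}
\]
contains every $i$ with $\delta(x_i)\ge r/2=Ah$, and no $i$ with $\delta(x_i)\le r/4$. Since $r/4\ge2h$, (H3) holds. There are at most $Cnk$ measured pairs, so \eqref{e:mds} gives $\eps\le C\sigma/r^2$. Theorem \ref{t:main} applies again.
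\end{proof}

The remaining proofs use one more observation. If $B\subset\Omega$ is a fixed ball and $h$ is small, then every affine map $\ell$ satisfies
\begin{equation}
\label{e:macro}
\sup_\Omega|\ell|^2\le\frac{C_B}n\sum_{x_i\in B}|\ell(x_i)|^2 .
\end{equation}
This follows as in Lemma \ref{l:affine}, using as clusters $N+1$ fixed small balls in $B$. By (H1) and \eqref{e:count}, each of them contains a fixed fraction of the sample.

\begin{proof}[Proof of Proposition \ref{p:fail}]
(a) On a flat domain, the scheme of \cite{source} solves $\Delta\varphi=\nabla\cdot Q$ with $(\nabla\varphi-Q)\nu=0$ on the boundary, where $\nu$ is the normal. It then replaces $Q$ by $\polar(\nabla\varphi)$. Its error is $\int|\nabla\varphi-Q|^2$. Its initial $Q$ is set by the axes of the local frames, which are arbitrary.

Identify $\R^2$ with $\mathbb C$ and use polar coordinates $(\rho,\theta)$. Let $Q$ be the rotation by $\theta$, and put
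\[
\varphi=f(\rho)e^{2\mathrm i\theta},\qquad f(\rho)=\frac{15\rho+7\rho^2-8\rho^{-2}}{45}.
\]
The matrix $Q$ sends the radial and angular unit vectors to $e^{2\mathrm i\theta}$ and $\mathrm ie^{2\mathrm i\theta}$. Hence $\nabla\cdot Q=-e^{2\mathrm i\theta}/\rho$. Also $f''+f'/\rho-4f/\rho^2=-1/\rho$ and $f'(1)=f'(2)=1$, so $\varphi$ solves the Neumann problem. The matrix $\nabla\varphi$ sends the same unit vectors to the multiples $f'>0$ and $2f/\rho>0$ of their images under $Q$. Thus $\polar(\nabla\varphi)=Q$, and $Q$ is a fixed point. Its error is positive, since $2f(1)=28/45\ne1$. On the other hand, the identity map and the map that folds the plane along a coordinate axis both have error zero.

(b) Fold $\R^N$ along a fixed hyperplane through an interior point of $\Omega$. Let $y_i$ be the image of $x_i$, and put $e=dy$. Then $|e_{ij}|\le A$, and $\eps_i=0$ unless $x_i$ is within $Ah$ of the hyperplane. At most $Chn$ points are that close, so $\eps^2\le Ch$. Take a fixed ball in $\Omega$ on each side of the hyperplane. By \eqref{e:macro}, the rigid motion that best maps $x$ to $y$ is within $C\err(y)$ of both the identity and the reflection, uniformly on $\Omega$. Hence $\err(y)\ge c$.
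\end{proof}

\begin{proof}[Proof of Proposition \ref{p:lower}]
Let $x$ consist of the points in $\Omega$ of a cubic lattice with spacing $ch$. Choose $c$ so that every ball of radius $h/2$ centered in $\Omega$ contains one of them. Let $v\in C_c^\infty(\Omega;\R^N)$ vanish on a ball $B\subset\Omega$ and equal a fixed unit vector on another ball $B'$. Put $x_i'=x_i+tv(x_i)$.

For small $t$, the map $\mathrm{id}+tv$ is a diffeomorphism of $\Omega$ that fixes a neighborhood of the boundary. Both it and its inverse are $2$-Lipschitz. Let
\[
\Gamma_i=\{j:|x_j-x_i|\le2A_0h\},\qquad\I=\{i:\delta(x_i)\ge2h\},\qquad e=dx .
\]
For small $h$, both configurations satisfy (H1)--(H3) with $k=1$, $A=4A_0$ and a constant $\kappa$. The frame error is $0$ for $x$ and at most $Ct$ for $x'$.

Suppose an estimate has error at most $\tau$ for both. Then some rigid motion maps $x$ to within $2\tau$ of $x'$ in root mean square. By \eqref{e:macro} on $B$ and on $B'$, this motion is within $C\tau$ of both the identity and a translation of length $t$. Hence $\tau\ge ct$.
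\end{proof}

\end{document}
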